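# Large Deviations for Regret Minimizing Stochastic Approximation Against Arbitrary Opponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian and Krishnamurthy stated a large deviations principle for a regret minimizing algorithm whose opponents follow a known Markov chain. They left open the case of unknown opponents, in which the mean dynamics is a differential inclusion. We settle this case. Under any monitoring structure, the worst-case probabilities satisfy a sample-path large deviations principle. For oblivious opponents the Hamiltonian is the logarithm of a joint spectral radius. We also find the rate against an individual sequence of opposing actions, and a necessary and sufficient condition on an exogenous noise for the principle to hold for all algorithms that it drives. As an application, we obtain worst-case escape times for regret matching.

## I. Introduction

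Consider one agent in a finite repeated game played on a graph. Its actions form a set $\mathcal M$ of size $m$, the joint actions of the other agents form a set $\mathcal B$, and its payoff is $g(i,b)$. In period $n$ the agent plays $\Phi_n$ and the others play $\Psi_n$. For $i\ne j$, the agent updates the regret
$$X^{ij}_{n+1}=X^{ij}_n+\varepsilon\big([g(j,\Psi_n)-g(i,\Psi_n)]\mathbf 1_{\{\Phi_n=i\}}-X_n^{ij}\big).\tag{1}$$
It switches from $i$ to $j$ with probability $q(X_n^{ij})$, where
$$q(s)=(1-\kappa)\min\{s^+/\xi,\,1/m\}+\kappa/m.\tag{2}$$
Here $0<\kappa<1$, $\bar g=\max g-\min g$ and $\xi>m\bar g$. This is regret matching [3] with exploration and a constant step size.

Write $U(x,i,b)$ for the vector multiplying $\varepsilon$ in (1), and $\pi_x$ for the invariant law of the switching chain at regret $x$. Since the opponents' strategies are unknown, the limit studied in [2] is a differential inclusion,
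$$\dot x\in\Big\{\sum_i\pi_x(i)\int U(x,i,b)\,\nu(db):\ \nu\in\mathcal P(\mathcal B)\Big\}.\tag{3}$$
Qian and Krishnamurthy [1] asked for the exponential rate of deviations from the limit. They took $\Psi$ to be an exogenous Markov chain with a known kernel, which turns (3) into a differential equation, and left the inclusion for future work.

We remove this assumption, for the general algorithm
$$X_{n+1}=X_n+\varepsilon U(X_n,\Phi_n,\Psi_n),\qquad \mathbb P(\Phi_{n+1}=j\mid\text{past})=\rho_{X_n,\Psi_n}(\Phi_n,j).\tag{4}$$
Here $X_n\in\mathbb R^d$, $\mathcal M$ is finite, and $\mathcal B$ is any compact metric space. There are three main results.

1. Against a deterministic sequence whose empirical process converges, the large deviations principle (LDP) holds with a Lyapunov exponent as Hamiltonian.
2. The supremum of probabilities over the opponents' strategies satisfies an LDP, whether the opponents observe nothing, everything, or only their neighbors. For oblivious opponents the rate vanishes exactly on the solutions of (3).
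3. An exogenous noise $\Psi$ yields an LDP for every algorithm (4) if and only if its empirical process satisfies an LDP.

The theorem of [1] needs two corrections, given in Remark 2. Its corrected form is the special case of our results in which $\mathcal B$ is a single point.

**Context.** For noise with a given law, sample-path large deviations in averaging go back to Freidlin; see [4, Ch. 7]. State-dependent noise was treated by Dupuis [5], Kifer [6], Kraaij and Schlottke [7], and Hult, Lindhe, Nyquist and Wu [8]. These works allow more general state spaces than ours, and the corrected theorem of [1] belongs to this known theory. They have no unknown input.

The closest worst-case results are those of Shimkin [9], for sample means of controlled i.i.d. variables, and Eckstein [10], for empirical measures of Markov chains with uncertain kernels. In both, the controller sees the whole history and there is no slow variable. Comets [11] and Seppäläinen [12] proved LDPs conditional on a field of parameters, and Seppäläinen [13] treated Markov chains with random transitions. To our knowledge, results 1–3 are new for the coupled recursion (4).

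Several ideas are borrowed. Freezing the coefficients along a target path is Freidlin's device. Describing a fixed sequence by its empirical process follows [11], [12], and the mixture argument in Section V follows Dinwoodie and Zabell [14]. The smoothness in Lemma 17 is an elementary relative of Ruelle's theorem on products of positive matrices [15].

Section II states the results. Sections III and IV prove the upper and lower bounds, and Section V treats exogenous noise. The applications are proved in the Appendix.

## II. Preliminaries and main results

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $C([0,T];\mathbb R^d)$, $B(y,\delta)$ for an open ball, and $\operatorname{spr}$ for the spectral radius. The constant $K$ may change between occurrences, and $N=\lceil T/\varepsilon\rceil$.

The path $X^\varepsilon$ interpolates $X^\varepsilon(n\varepsilon)=X_n$ linearly. We allow $X_0=x^\varepsilon\to x_0$ and any law for $\Phi_0$, possibly depending on $\varepsilon$. All results hold along any sequence $\varepsilon\to0$.

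**Definition 1.** Let each $c^\varepsilon$ be a probability measure or a supremum of probability measures. The family satisfies the LDP with rate function $I$ if $I$ has compact level sets and, for all open $O$ and closed $\Gamma$,
$$\liminf_{\varepsilon\to0}\varepsilon\log c^\varepsilon(O)\ge-\inf_OI,\qquad\limsup_{\varepsilon\to0}\varepsilon\log c^\varepsilon(\Gamma)\le-\inf_\Gamma I.$$

We use three standard facts from [16].

**(F1)** On a compact metric space, the LDP with rate $I$ holds if and only if, for every $y$,
$$\lim_{\delta\to0}\liminf_{\varepsilon\to0}\varepsilon\log c^\varepsilon(B(y,\delta))=\lim_{\delta\to0}\limsup_{\varepsilon\to0}\varepsilon\log c^\varepsilon(B(y,\delta))=-I(y).$$
The proof (Theorems 4.1.11 and 4.1.18) uses only monotonicity and finite subadditivity, so it applies to suprema.

**(F2)** Probability measures $c^\varepsilon$ on a compact metric space satisfy an LDP if and only if $\varepsilon\log\int e^{G/\varepsilon}dc^\varepsilon$ converges for every continuous $G$ (Theorems 4.3.1 and 4.4.2).

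**(F3)** Suppose finite-dimensional random vectors $Z^\varepsilon$ satisfy $\varepsilon\log\mathbb Ee^{\langle p,Z^\varepsilon\rangle/\varepsilon}\to\Lambda(p)$, with $\Lambda$ finite and differentiable everywhere. Then they satisfy the LDP whose rate is the Legendre transform $\Lambda^*$ (Theorem 2.3.6).

The following assumptions hold throughout.

**(A1)** $U$ is continuous, and Lipschitz in $x$ uniformly in $(i,b)$.

**(A2)** $\rho_{x,b}$ is continuous in $(x,b)$. The graph $\mathcal E=\{(i,j):\rho_{x,b}(i,j)>0\}$ does not depend on $(x,b)$, and is irreducible and aperiodic.

Both hold for (1)–(2), also when the regret is split into local and global parts as in [1]. We do not require $U$ to be bounded. Fix $\ell\ge1$ such that any two states are joined by $\mathcal E$-paths of every length at least $\ell$.

**Remark 2.** Take $d=1$, $\mathcal M=\{-1,1\}$, $U(x,i,b)=i$, $X_0=0$, $\Phi_0=1$ and $T=2$, with $\Psi$ i.i.d. uniform.

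(i) *The algebraic constraint in the rate function of [1] must be deleted.* If $\rho\equiv1/2$, that constraint admits only the uniform occupation measure. The stated rate is then infinite on every nonconstant path. However, $\mathbb P(X^\varepsilon(2)=2)\ge2^{-N}$.

(ii) *The fixed graph in (A2), which [1] does not assume, cannot simply be dropped.* Let $\rho_x(-1,1)=1/2$ and $\rho_x(1,1)=\min\{|x-1|,1/2\}$. These kernels are continuous, irreducible and aperiodic.

If $1/\varepsilon$ is an integer, a first visit to $1+2\varepsilon$ requires the transition $1\to1$ at $x=1$. Hence $\mathbb P(X^\varepsilon(2)>3/2)=0$ for small $\varepsilon$. If $1/\varepsilon\in\mathbb N+\frac12$, Stirling's formula gives
$$\mathbb P(X^\varepsilon(2)\ge2)\ge\prod_{n=0}^{N-2}\tfrac12|n\varepsilon-1|\ge e^{-K/\varepsilon}.$$
So no LDP holds, with any rate function.

**Construction 3.** A *strategy* $\sigma$ is a sequence of maps $\sigma_n:\mathcal M^{n+1}\to\mathcal B$, used as $\Psi_n=\sigma_n(\Phi_0,\dots,\Phi_n)$. Let $\mathbb P^\sigma$ be the resulting law in (4). A nonempty class $\Sigma$ of strategies is *admissible* if it has two properties.

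- **(S1)** For $\sigma\in\Sigma$ and a history $\mathbf h\in\mathcal M^k$, the continuation $(\sigma_{k+n}(\mathbf h,\cdot))_{n\ge0}$ lies in $\Sigma$.
- **(S2)** For $0=k_0<k_1<\cdots$ and $\sigma^{(j)}\in\Sigma$, the strategy that plays $\sigma^{(j)}_{n-k_j}(\Phi_{k_j},\dots,\Phi_n)$ for $k_j\le n<k_{j+1}$ lies in $\Sigma$.

The *oblivious* class $\Omega=\mathcal B^{\mathbb N}$ of fixed sequences is admissible. So is the class $\Sigma_1$ in which $\Psi_n$ is any function of $\Phi_0,\dots,\Phi_{n-1}$.

More generally, let each opponent observe a fixed function of each past action profile, such as its neighbors' actions and its own payoff. The strategies induced by all pure profiles of the opponents form an admissible class, because continuing or restarting a profile gives another profile. Randomized strategies are mixtures of pure ones, so they do not change the suprema below.

Let $S$ be the shift on $\Omega$. The *empirical process* of $\omega\in\Omega$ is
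$$\theta^\varepsilon(\omega)(dt,d\omega')=dt\,\delta_{S^{\lfloor t/\varepsilon\rfloor}\omega}(d\omega').$$
It lies in the weakly compact space $\bar\Theta$ of measures $dt\,\theta_t(d\omega')$ on $[0,T]\times\Omega$ with $\theta_t\in\mathcal P(\Omega)$. Let $\Theta$ be the closed subset on which $\theta_t$ is shift invariant for a.e. $t$. By telescoping, every limit point of empirical processes as $\varepsilon\to0$ lies in $\Theta$.

Let $\mathbb E^{x,\sigma}_i$ refer to the chain started at $i$ with kernels $\rho_{x,\Psi_n}$, where $x$ is held fixed. Put
$$h_n(x,p,i,\sigma)=\frac1n\log\mathbb E_i^{x,\sigma}\exp\sum_{l<n}\langle p,U(x,\Phi_l,\Psi_l)\rangle,\qquad A_{x,p,b}(i,j)=e^{\langle p,U(x,i,b)\rangle}\rho_{x,b}(i,j).$$
For $\sigma=\omega\in\Omega$, the number $e^{nh_n}$ is the $i$th row sum of $A_{x,p,\omega_0}\cdots A_{x,p,\omega_{n-1}}$.

**Proposition 4.** *Let $(x,p)$ range over a compact set.*

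*(a) The functions $h_n(\cdot,\cdot,i,\sigma)$ are bounded and equicontinuous, uniformly in $n,i,\sigma$. They are convex in $p$ and vanish at $p=0$.*

*(b) For admissible $\Sigma$, the functions $H_n=\sup_{i,\,\sigma\in\Sigma}h_n$ converge to $H_\Sigma:=\inf_nH_n$.*

*(c) For $\omega\in\Omega$, changing $i$ changes $h_n$ by at most $K/n$. For each shift invariant $\nu\in\mathcal P(\Omega)$ there is a number $\lambda(x,p,\nu)$ such that*
$$\Big|\int h_n(x,p,i,\omega)\,\nu(d\omega)-\lambda(x,p,\nu)\Big|\le K/n.$$
*The constant $K$ does not depend on $\omega$ or $\nu$.*

*Proof of Proposition 4.* The number $e^{nh_n}$ is a sum, over $\mathcal E$-paths, of products of $n$ entries of the matrices $A_{x,p,b}$. The $b$'s depend only on the path and on $\sigma$. The logarithms of these entries are bounded and uniformly continuous. Together with Hölder's inequality, this gives (a).

Conditioning and (S1) show that $nH_n$ is subadditive, so (b) follows from Fekete's lemma.

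For (c), the entries of a product of $\ell$ matrices lie between two positive constants. The row sums of any longer product therefore agree up to a factor $e^K$, and this is immediate for shorter products. Hence $a_n=n\int h_n\,d\nu$ satisfies $|a_{n+k}-a_n-a_k|\le K$. Apply Fekete's lemma to $K+a_n$ and $K-a_n$. ∎

Thus $\lambda$ is the top Lyapunov exponent of the tilted matrices, averaged under $\nu$. Both $\lambda$ and $H_\Sigma$ are continuous. Define
$$L(x,v,\nu)=\sup_p\{\langle p,v\rangle-\lambda(x,p,\nu)\},\qquad L_\Sigma(x,v)=\sup_p\{\langle p,v\rangle-H_\Sigma(x,p)\}.$$
For absolutely continuous $\varphi$ with $\varphi(0)=x_0$, set
$$I_\theta(\varphi)=\int_0^TL(\varphi,\dot\varphi,\theta_t)\,dt,\qquad I_\Sigma(\varphi)=\int_0^TL_\Sigma(\varphi,\dot\varphi)\,dt.$$
Both are $+\infty$ on all other paths.

**Main Result.** The first theorem covers individual sequences and worst-case opponents.

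**Theorem 5.** *Assume (A1) and (A2).*

*(a) If $\omega^\varepsilon\in\Omega$ and $\theta^\varepsilon(\omega^\varepsilon)\to\theta$, then $\mathbb P^{\omega^\varepsilon}(X^\varepsilon\in\cdot)$ satisfies the LDP on $C([0,T];\mathbb R^d)$ with rate function $I_\theta$.*

*(b) For every admissible $\Sigma$, the family $\sup_{\sigma\in\Sigma}\mathbb P^\sigma(X^\varepsilon\in\cdot)$ satisfies the LDP on $C([0,T];\mathbb R^d)$ with rate function $I_\Sigma$.*

By compactness, every family $\omega^\varepsilon$ meets the hypothesis of (a) along a subsequence.

An *exogenous noise* is a family of random elements $\Psi^\varepsilon$ of $\Omega$. Given $\Psi^\varepsilon=\omega$, the algorithm has law $\mathbb P^\omega$.

**Theorem 6.** *For an exogenous noise, the following are equivalent.*

*(i) $\theta^\varepsilon(\Psi^\varepsilon)$ satisfies an LDP on $\bar\Theta$, with some rate function $J$.*

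*(ii) $X^\varepsilon$ satisfies an LDP for all $d,\mathcal M,U,\rho$ obeying (A1) and (A2), and all initial conditions.*

*In that case the rate function of $X^\varepsilon$ is*
$$I(\varphi)=\inf_{\theta\in\Theta}\{J(\theta)+I_\theta(\varphi)\}.$$
*Moreover, (i) already follows if (ii) holds whenever $U$ is independent of $x$ and $\rho$ is independent of $(x,b)$.*

The next proposition identifies the worst-case rate and the paths on which it vanishes.

**Proposition 7.** *(a) $e^{H_\Omega(x,p)}$ is the joint spectral radius of $\{A_{x,p,b}:b\in\mathcal B\}$.*

*(b) The compact convex set $D_\Sigma(x)=\{v:L_\Sigma(x,v)=0\}$ has support function*
$$p\mapsto\lim_n\ \sup_{i,\,\sigma\in\Sigma}\frac1n\mathbb E_i^{x,\sigma}\sum_{l<n}\langle p,U(x,\Phi_l,\Psi_l)\rangle.$$

*(c) If $\rho$ does not depend on $b$, then $D_\Omega(x)$ is the right side of (3), and*
$$H_{\Sigma_1}(x,p)=\max_{f:\mathcal M\to\mathcal B}\log\operatorname{spr}\big[\rho_x(i,j)e^{\langle p,U(x,j,f(i))\rangle}\big]_{i,j}.$$

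**Remark 8.** We list some special cases.

- If $\Psi$ is a finite irreducible aperiodic Markov chain, absorb it into $\Phi$ and let $\mathcal B$ be a point. The Hamiltonian is the logarithm of a Perron root. Its Legendre transform is the entropy formula of [1] without the constraint [16, Sec. 3.1].
- If $\Psi$ is stationary and ergodic with law $\nu$, Birkhoff's theorem gives $\theta^\varepsilon(\Psi)\to dt\otimes\nu$ almost surely. Theorem 5(a) is then a quenched LDP with no mixing assumption.
- The regime-switching games of [2] have a finite parameter chain with transition matrix $\mathrm{Id}+\varepsilon\mathsf G$. For irreducible $\mathsf G$, Theorem 6 applies with $J=0$ on measures carried by constant sequences and $J=\infty$ elsewhere. Indeed, making $\eta/\varepsilon$ jumps is superexponentially unlikely, and each neighborhood of such a measure has probability bounded below.

**Remark 9.** The worst-case rate cannot be found by minimizing the corrected rate of [1] over the kernel $\rho^2$ of $\Psi$. Let $\mathcal M=\mathbb Z_3$, with $\rho(i,i+1)=1-2\eta$ and the other entries equal to $\eta$. Let $\mathcal B=\{0,1\}$, $b_i=\mathbf 1_{\{i=0\}}$ and $U(x,i,b)=\mathbf 1_{\{b=b_i\}}$.

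The periodic sequence $100100\cdots$ gives $L_\Omega(x,1)\le-\log(1-2\eta)$. For a Markov chain $\Psi$, the rate at velocity $1$ is $-\log\operatorname{spr}[\rho(i,j)\rho^2(b_i,b_j)]$. As $\eta\to0$, the cube of this spectral radius tends to $\rho^2(1,0)\rho^2(0,0)\rho^2(0,1)\le1/4$, uniformly in $\rho^2$. So the worst-case rate tends to $0$, while all Markov rates are at least $\frac13\log4-o(1)$.

### Example. Escape times

Let $U(x,i,b)=u(i,b)-x$, with $u$ taking values in a compact convex set $\mathcal C$. Suppose that $\rho_{x,b}$ is Lipschitz in $x\in\mathcal C$, uniformly in $b$. Fix an admissible $\Sigma$, and write $I^t(\varphi)=\int_0^tL_\Sigma(\varphi,\dot\varphi)\,ds$, with any starting point allowed.

Let $\mathcal R_t(y)$ be the set of values at time $t$ of solutions of $\dot x\in D_\Sigma(x)$ started at $y$. The attractor of this inclusion is
$$\mathcal A=\bigcap_{t\ge0}\bigcup_{y\in\mathcal C}\mathcal R_t(y).$$
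For a 1-Lipschitz function $W$, put $\tau_r=\inf\{n:W(X_n)\ge r\}$ and
$$V(y,r)=\inf\{I^t(\varphi):t\ge0,\ \varphi(0)=y,\ W(\varphi(t))\ge r\},$$
$$\underline V(r)=\inf_{y\in\mathcal A}V(y,r),\qquad\overline V(r)=\sup_{y\in\mathcal C}V(y,r).$$
These functions are nondecreasing in $r$.

**Theorem 10.** *Let $r>\max_{\mathcal A}W$. Let $X_0=x_0\in\mathcal C$, and suppose that $W<r$ on $\bigcup_t\mathcal R_t(x_0)$. Then*
$$0<\underline V(r-)\le\liminf_{\varepsilon\to0}\varepsilon\log\inf_{\sigma\in\Sigma}\mathbb E^\sigma\tau_r\le\limsup_{\varepsilon\to0}\varepsilon\log\inf_{\sigma\in\Sigma}\mathbb E^\sigma\tau_r\le\overline V(r+).$$
*If $\mathcal A$ lies in the closure of $\bigcup_t\mathcal R_t(y)$ for every $y\in\mathcal C$, then $\overline V(r+)=\underline V(r+)$.*

**Corollary 11.** *Consider (1)–(2) with $X_0=0$, $\mathcal C=[-\bar g,\bar g]^{m(m-1)}$, $W(x)=\max_{i\neq j}x^{ij}$ and $\Sigma=\Omega$. For every*
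$$r>\sqrt{2\kappa\xi(m-1)\bar g/(1-\kappa)},$$
*the mean of $\tau_r$ is exponentially large in $1/\varepsilon$, uniformly over oblivious opponents. If $m=2$, then $H_\Omega=\max_b\log\operatorname{spr}A_{x,p,b}$ and, for all but countably many such $r$,*
$$\lim_{\varepsilon\to0}\varepsilon\log\inf_{\omega\in\Omega}\mathbb E^\omega\tau_r=\underline V(r).$$

## III. Large deviations upper bound

We prove both parts of Theorem 5 together. In case (a), let $\Sigma^\varepsilon=\{\omega^\varepsilon\}$, $\mathcal H(t,x,p)=\lambda(x,p,\theta_t)$ and $I=I_\theta$. In case (b), let $\Sigma^\varepsilon=\Sigma$, $\mathcal H(t,x,p)=H_\Sigma(x,p)$ and $I=I_\Sigma$.

Choose a Lipschitz constant $K_0$ for $U$ such that $|U|\le K_0(1+|x|)$. Then $\mathcal H\le K_0(1+|x|)|p|$, so paths of finite rate satisfy $|\dot\varphi|\le K_0(1+|\varphi|)$. By Gronwall's inequality, these paths and all paths of $X^\varepsilon$ lie in one compact set $\mathcal K$ of uniformly Lipschitz functions.

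By (F1), it suffices to estimate small balls around a fixed $\varphi\in\mathcal K$. We may assume $\varphi(0)=x_0$, since otherwise small balls eventually have probability zero.

**Proposition 12.** *We have*
$$\lim_{\delta\to0}\limsup_{\varepsilon\to0}\varepsilon\log\sup_{\sigma\in\Sigma^\varepsilon}\mathbb P^\sigma(\|X^\varepsilon-\varphi\|<\delta)\le-I(\varphi).$$

We first remove the feedback from $X$. Let $Q^\sigma$ be the law of $(\Phi_n)$ under the kernels $\rho_{\varphi(n\varepsilon),\Psi_n}$, where $\varphi$ is kept constant after $T$. With $n(s)=\lfloor s/\varepsilon\rfloor$, put
$$Y^\varepsilon(t)=x_0+\int_0^tU\big(\varphi(\varepsilon n(s)),\Phi_{n(s)},\Psi_{n(s)}\big)\,ds.$$
For a given $\sigma$, both $X^\varepsilon$ and $Y^\varepsilon$ are functions of $(\Phi_n)_{n<N}$.

**Lemma 13.** *There are a constant $K_1$ and a function $\varpi(\delta)$, tending to $0$ as $\delta\to0$, such that for each $\delta>0$, all small $\varepsilon$ and all $\sigma$,*
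$$e^{-N\varpi(\delta)}Q^\sigma(\|Y^\varepsilon-\varphi\|<\delta/K_1)\le\mathbb P^\sigma(\|X^\varepsilon-\varphi\|<\delta)\le e^{N\varpi(\delta)}Q^\sigma(\|Y^\varepsilon-\varphi\|<K_1\delta).$$

*Proof of Lemma 13.* For every realization,
$$|X^\varepsilon(t)-Y^\varepsilon(t)|\le|x^\varepsilon-x_0|+K_0\int_0^t\sup_{s'\le s}|X^\varepsilon(s')-\varphi(s')|\,ds.$$
The triangle inequality and Gronwall's inequality give
$$\|Y^\varepsilon-\varphi\|\le(1+K_0T)\|X^\varepsilon-\varphi\|+|x^\varepsilon-x_0|,$$
$$\|X^\varepsilon-\varphi\|\le e^{K_0T}\big(\|Y^\varepsilon-\varphi\|+|x^\varepsilon-x_0|\big).$$
With $K_1=2e^{K_0T}$, the three events are therefore nested for small $\varepsilon$.

Let $\varpi$ be a common modulus of continuity of the maps $x\mapsto\log\rho_{x,b}(i,j)$, for $(i,j)\in\mathcal E$ and $b\in\mathcal B$, on a ball containing all paths of $\mathcal K$. On the middle event, the likelihood ratio of $\mathbb P^\sigma$ to $Q^\sigma$ lies between $e^{-N\varpi(\delta)}$ and $e^{N\varpi(\delta)}$. ∎

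For a step function $p:[0,T]\to\mathbb R^d$, define
$$\Lambda^\varepsilon_\sigma(p)=\varepsilon\log\mathbb E_{Q^\sigma}\exp\Big(\frac1\varepsilon\int_0^T\langle p,\dot Y^\varepsilon\rangle\,dt\Big).$$
Fix $k$ and let $t_j=jk\varepsilon$. Factor the exponential as $\prod_jF_j$, where $F_j$ comes from the block of steps $jk\le n<(j+1)k$.

Only boundedly many blocks contain $T$ or a jump of $p$, and their factors lie between positive constants. On every other block, uniform continuity of the coefficients gives
$$\log\mathbb E_{Q^\sigma}[F_j\mid\Phi_0,\dots,\Phi_{jk}]=k\,h_k(\varphi(t_j),p(t_j),\Phi_{jk},\sigma')+o(1).$$
Here $\sigma'$ is the continuation of $\sigma$, and the error is uniform as $\varepsilon\to0$. Let $a_j^-$ and $a_j^+$ be the minimum and maximum of this value of $h_k$ over histories. Conditioning successively, starting from the last block, yields
$$k\varepsilon\sum_{t_j<T}a_j^--o(1)\le\Lambda_\sigma^\varepsilon(p)\le k\varepsilon\sum_{t_j<T}a_j^++o(1),\tag{5}$$
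uniformly in $\sigma$.

**Lemma 14.** *For every step function $p$,*
$$\limsup_{\varepsilon\to0}\sup_{\sigma\in\Sigma^\varepsilon}\Lambda^\varepsilon_\sigma(p)\le\int_0^T\mathcal H(t,\varphi,p)\,dt.$$
*In case (a), $\Lambda^\varepsilon_{\omega^\varepsilon}(p)$ converges to the right side.*

*Proof of Lemma 14.* In case (b), (S1) gives $a_j^+\le H_k(\varphi(t_j),p(t_j))$. Let $\varepsilon\to0$ in (5), and then let $k\to\infty$ using bounded convergence.

In case (a), fix a state $i$. By Proposition 4(c), both $a_j^\pm$ are within $K/k$ of $h_k(\varphi(t_j),p(t_j),i,S^{jk}\omega^\varepsilon)$. Estimate (5) also holds with the blocks displaced by $1,\dots,k-1$ steps. Averaging the $k$ versions gives
$$\Big|\Lambda^\varepsilon_{\omega^\varepsilon}(p)-\varepsilon\sum_{n<N}h_k(\varphi(n\varepsilon),p(n\varepsilon),i,S^n\omega^\varepsilon)\Big|\le KT/k+o(1).$$
The function $(t,\omega)\mapsto h_k(\varphi(t),p(t),i,\omega)$ is bounded and continuous outside finitely many time slices, which are $\theta$-null. So the normalized sum converges to its $\theta$-integral. By Proposition 4(c), this integral is within $KT/k$ of $\int_0^T\lambda(\varphi,p,\theta_t)\,dt$. Let $k\to\infty$. ∎

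*Proof of Proposition 12.* Fix a step function $p$. On the event $\|Y^\varepsilon-\varphi\|<K_1\delta$ we have $|\int\langle p,\dot Y^\varepsilon-\dot\varphi\rangle dt|\le K\delta$, with $K$ depending on $p$. By Chebyshev's inequality and Lemmas 13 and 14, the left side in the proposition is at most
$$-\int_0^T[\langle p,\dot\varphi\rangle-\mathcal H(t,\varphi,p)]\,dt.\tag{6}$$

Let $p^1=0,p^2,\dots$ be dense in $\mathbb R^d$. The functions $f_l(t)=\langle p^l,\dot\varphi(t)\rangle-\mathcal H(t,\varphi(t),p^l)$ are bounded and measurable, and $\int\max_{l\le n}f_l\,dt\uparrow I(\varphi)$. For fixed $n$, a measurable maximizing index can be approximated in measure by step functions with values in $\{1,\dots,n\}$. Hence the infimum of (6) over step functions is $-I(\varphi)$. ∎

## IV. Large deviations lower bound

**Proposition 15.** *For every $\delta>0$,*
$$\liminf_{\varepsilon\to0}\varepsilon\log\sup_{\sigma\in\Sigma^\varepsilon}\mathbb P^\sigma(\|X^\varepsilon-\varphi\|<\delta)\ge-I(\varphi).$$

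The Hamiltonian $H_\Sigma$ need not be differentiable. For example, it has a corner at $p=0$ whenever the inclusion is set valued. So (F3) does not apply directly. We first construct one strategy that is nearly optimal for the target path under all tilts in a large ball. We then show that the logarithmic moment generating functions of this strategy have differentiable limit points.

Assume $I(\varphi)<\infty$, and partition $[0,T]$ into $n_0$ equal intervals. Let $\Delta Y^\varepsilon$ and $z$, both in $\mathbb R^{n_0d}$, be the vectors of increments of $Y^\varepsilon$ and $\varphi$. Identify $p\in\mathbb R^{n_0d}$ with a step function on this partition. Then
$$\Lambda^\varepsilon_\sigma(p)=\varepsilon\log\mathbb E_{Q^\sigma}e^{\langle p,\Delta Y^\varepsilon\rangle/\varepsilon},$$
and the definition of $I$ gives
$$\langle p,z\rangle-\int_0^T\mathcal H(t,\varphi,p)\,dt\le I(\varphi).\tag{7}$$
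Call a strategy *$k$-blocked* if, for $jk\le n<(j+1)k$, the action $\Psi_n$ depends only on $\Phi_{jk},\dots,\Phi_n$.

### A. Construction of a nearly optimal strategy

**Lemma 16.** *In case (b), let $R,\eta>0$. There are $k>\ell$ and $k$-blocked strategies $\sigma^\varepsilon\in\Sigma$ such that*
$$\liminf_{\varepsilon\to0}\Lambda^\varepsilon_{\sigma^\varepsilon}(p)\ge\langle p,z\rangle-I(\varphi)-4\eta T\qquad\text{for all }|p|\le R.$$

*Proof of Lemma 16.* Let $\mathcal D$ be the product of the range of $\varphi$ and the closed $R$-ball of $\mathbb R^d$. For $s=(i,\sigma)\in\mathcal M\times\Sigma$, put $G_s=h_{k-\ell}(\cdot,\cdot,i,\sigma)$. Let $\tilde s$ follow a fixed member of $\Sigma$ for $\ell$ steps and then start $\sigma$.

From any state, the chain is at $i$ after $\ell$ steps with probability bounded below. Keeping only these paths gives
$$\min_{i'}h_k(\cdot,\cdot,i',\tilde s)\ge G_s-K/k\quad\text{on }\mathcal D,\tag{8}$$
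with $K$ independent of $k$ and $s$. Fix $k>\ell$ with $K/k\le\eta$.

We have $\sup_sG_s=H_{k-\ell}\ge H_\Sigma$. By equicontinuity, there is a finite set $\mathcal S$ of pairs $s$ with $\max_{\mathcal S}G_s\ge H_\Sigma-\eta$ on $\mathcal D$. Refine the partition so that each $t\mapsto G_s(\varphi(t),p')$, with $s\in\mathcal S$ and $|p'|\le R$, oscillates by at most $\eta$ on each interval.

For $\alpha:[0,T]\to\mathcal P(\mathcal S)$ constant on these intervals, put
$$\Xi(\alpha,p)=\langle p,z\rangle-\int_0^T\sum_s\alpha_s(t)\,G_s(\varphi(t),p(t))\,dt.$$
Given $|p|\le R$, choose on each interval the $s$ that is best at its left endpoint. Then $G_s\ge H_\Sigma-3\eta$ throughout the interval. By (7), $\min_\alpha\Xi(\alpha,p)\le I(\varphi)+3\eta T$.

The function $\Xi$ is continuous, affine in $\alpha$ and concave in $p$. Both variables range over finite-dimensional compact convex sets. The minimax theorem therefore gives a single $\alpha$ with
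$$\Xi(\alpha,p)\le I(\varphi)+3\eta T\qquad\text{for all }|p|\le R.\tag{9}$$

Label the blocks by $s_j\in\mathcal S$ so that, for all $s$ and $t$,
$$k\varepsilon\,\#\{j:t_j\le t,\ s_j=s\}\to\int_0^t\alpha_s(t')\,dt'.$$
For instance, form runs of $\lfloor\varepsilon^{-1/2}\rfloor$ blocks and divide each run in the proportions $\alpha$, up to rounding. Let $\sigma^\varepsilon$ play $\tilde s_j$ on block $j$. This strategy is $k$-blocked, and it lies in $\Sigma$ by (S2). By (5) and (8),
$$\liminf_{\varepsilon\to0}\Lambda^\varepsilon_{\sigma^\varepsilon}(p)\ge\langle p,z\rangle-\Xi(\alpha,p)-\eta T.$$
Now use (9). ∎

### B. Convergence under the tilted laws

**Lemma 17.** *Let $k\ge\ell$ be fixed, let $\sigma^\varepsilon$ be $k$-blocked, and let $0\le c<R\delta'$. Suppose that*
$$\liminf_{\varepsilon\to0}\Lambda^\varepsilon_{\sigma^\varepsilon}(p)\ge\langle p,z\rangle-c\qquad\text{for all }|p|\le R.$$
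*Then*
$$\liminf_{\varepsilon\to0}\varepsilon\log Q^{\sigma^\varepsilon}(|\Delta Y^\varepsilon-z|<2\delta')\ge-c.$$

*Proof of Lemma 17.* The Hessian of $\Lambda^\varepsilon_{\sigma^\varepsilon}$ at $p$ is $\varepsilon^{-1}\operatorname{Cov}(\Delta Y^\varepsilon)$, computed under $Q^{\sigma^\varepsilon}$ tilted by $\prod_jF_j$. We bound it for $p$ in a bounded set.

Complete the last block by setting $p=0$ after $T$. Let $M_j(i,i')$ be the expectation of $F_j\mathbf 1_{\{\Phi_{(j+1)k}=i'\}}$ when block $j$ starts at $i$. It does not depend on the earlier history, because the strategy is blocked. Since $k\ge\ell$, all entries lie in $[a,1/a]$ for some $a\in(0,1)$ independent of $j$ and $\varepsilon$.

Let $w_j=M_jM_{j+1}\cdots\mathbf 1$, the product running to the last block. The ratio of any two entries of $w_j$ is at most $a^{-2}$. Under the tilted law, past and future are conditionally independent given $\Phi_{jk}$. The chain $(\Phi_{jk})_j$ has transition probabilities
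$$\frac{M_j(i,i')\,w_{j+1}(i')}{w_j(i)}\ge\frac{a^4}{m}.$$
Each transition thus contracts the oscillation of a function by the factor $1-a^4$. Bounded functions of blocks $j<j'$ consequently have covariance $O((1-a^4)^{j'-j-1})$.

The vector $\Delta Y^\varepsilon$ is $\varepsilon$ times a sum of $O(1/\varepsilon)$ such functions, so its covariance is $O(\varepsilon)$. The Hessians are therefore locally bounded, uniformly in $\varepsilon$.

The gradients are bounded, and $\Lambda^\varepsilon_{\sigma^\varepsilon}(0)=0$. Start with a sequence attaining the lower limit in the conclusion. By the Arzelà–Ascoli theorem, along a subsequence $\Lambda^\varepsilon_{\sigma^\varepsilon}$ converges to a convex $C^1$ function $\Lambda$ on $\mathbb R^{n_0d}$.

The function $\langle p,z\rangle-\Lambda(p)-\delta'|p|$ vanishes at $0$ and is at most $c-\delta'R<0$ on $|p|=R$. It therefore has an interior maximizer $p^*$ in the ball. Put $z'=\nabla\Lambda(p^*)$. The optimality condition gives $|z-z'|\le\delta'$ and $\langle p^*,z-z'\rangle=\delta'|p^*|$. Hence
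$$\Lambda^*(z')=\langle p^*,z'\rangle-\Lambda(p^*)\le\langle p^*,z\rangle-\Lambda(p^*)\le c.$$
Apply (F3) to the ball $B(z',\delta')\subset B(z,2\delta')$. ∎

*Proof of Proposition 15.* The paths $Y^\varepsilon$ and $\varphi$ start at $x_0$ and have a common Lipschitz constant. Choose $n_0$ large and $\delta'$ small, so that $|\Delta Y^\varepsilon-z|<2\delta'$ implies $\|Y^\varepsilon-\varphi\|<\delta/K_1$. Let $c=I(\varphi)+4\eta T$ and $R>c/\delta'$.

In case (a), the sequences $\omega^\varepsilon$ are $\ell$-blocked, and Lemma 14 with (7) verifies the hypothesis of Lemma 17. In case (b), Lemma 16 supplies strategies that satisfy it. By Lemma 13, the lower limit in the proposition is at least
$$-I(\varphi)-4\eta T-T\varpi(\delta).$$
Let $\eta\to0$. Since the probability increases with $\delta$, we may also replace $\delta$ in this bound by any smaller radius and let that radius tend to $0$. ∎

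Propositions 12 and 15, with (F1), prove Theorem 5.

## V. Exogenous noise

*Proof of Theorem 6, (i) implies (ii).* We check (F1) for the pair $(\theta^\varepsilon(\Psi^\varepsilon),X^\varepsilon)$ on $\bar\Theta\times\mathcal K$. A point $\theta\notin\Theta$ has a neighborhood containing no empirical process for small $\varepsilon$, so the local rate there is infinite.

Fix $\theta\in\Theta$ and $\varphi\in\mathcal K$. The following two statements hold.

- For $c<I_\theta(\varphi)$, there is $\delta>0$ such that $\mathbb P^\omega(\|X^\varepsilon-\varphi\|<\delta)\le e^{-c/\varepsilon}$ whenever $\varepsilon<\delta$ and $\theta^\varepsilon(\omega)\in B(\theta,\delta)$.
- For $c>I_\theta(\varphi)$ and $\delta>0$, there is $\delta'\in(0,\delta)$ such that $\mathbb P^\omega(\|X^\varepsilon-\varphi\|<\delta)\ge e^{-c/\varepsilon}$ whenever $\varepsilon<\delta'$ and $\theta^\varepsilon(\omega)\in B(\theta,\delta')$.

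If either failed, we would obtain $\varepsilon_n\to0$ and $\omega^n$ with $\theta^{\varepsilon_n}(\omega^n)\to\theta$, contradicting Proposition 12 or 15.

Integrating these bounds over $\Psi^\varepsilon$ and using (i) gives the local rate $J(\theta)+I_\theta(\varphi)$. Thus the pair satisfies the LDP. Projection on the second coordinate gives (ii) with the stated rate. ∎

*Proof of Theorem 6, (ii) implies (i).* We build an algorithm whose chain guesses $\Psi$ at random, and use an exponential weight to make the guesses accurate.

By (F2), we must show that
$$E_\varepsilon:=\varepsilon\log\mathbb E\exp\big(G(\theta^\varepsilon(\Psi^\varepsilon))/\varepsilon\big)$$
converges. It suffices to do so for a uniformly dense set of continuous $G$. By the Stone–Weierstrass theorem, we may take
$$G(\theta)=F(y_\theta),\qquad y_\theta(t)=\int_{[0,t]\times\Omega}f(\omega_0,\dots,\omega_{k-1})\,d\theta,$$
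where $f$ is vector valued and Lipschitz, and $F$ is a polynomial in finitely many values of the path. There is then a constant $R$ such that, for all $\zeta,\omega\in\Omega$,
$$|G(\theta^\varepsilon(\zeta))-G(\theta^\varepsilon(\omega))|\le\varepsilon R\sum_{n<N+k}\operatorname{dist}(\zeta_n,\omega_n).\tag{10}$$

Fix $\eta>0$. On a finite net $\mathcal B_0\subset\mathcal B$, let $\gamma(a\mid b)$ be the probability proportional to $e^{-R'\operatorname{dist}(a,b)}$. Choosing the net fine and then $R'$ large, we obtain
$$\sum_{a\in\mathcal B_0}\gamma(a\mid b)\,e^{R\operatorname{dist}(a,b)}\le e^\eta\qquad\text{for all }b.\tag{11}$$

Let $\zeta_n$ be i.i.d. uniform on $\mathcal B_0$ and independent of $\Psi^\varepsilon$. Then $\Phi_n=(\zeta_n,\dots,\zeta_{n+k-1})$ is an irreducible aperiodic chain. Run (4) from $0$ with
$$U(x,(a_0,\dots,a_{k-1}),b)=\big(f(a_0,\dots,a_{k-1}),\ \log(|\mathcal B_0|\gamma(a_0\mid b))\big).$$
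Call the two components of the resulting path $X'$ and $X''$. Then $F(X')=G(\theta^\varepsilon(\zeta))$.

Up to a factor bounded above and below, $e^{X''(T)/\varepsilon}$ equals $\prod_{n<N+k}|\mathcal B_0|\gamma(\zeta_n\mid\Psi^\varepsilon_n)$. This product is the density of a law $\tilde{\mathbb P}$ under which $\Psi^\varepsilon$ keeps its distribution. Under $\tilde{\mathbb P}$ and given $\Psi^\varepsilon$, these $\zeta_n$ are independent with laws $\gamma(\cdot\mid\Psi_n^\varepsilon)$.

Apply (ii) and (F2) to the continuous functional $F(X')+X''(T)$. It follows that
$$\tilde E_\varepsilon:=\varepsilon\log\tilde{\mathbb E}\exp\big(G(\theta^\varepsilon(\zeta))/\varepsilon\big)$$
converges. Now condition on $\Psi^\varepsilon$ and use (10) and (11), with Jensen's inequality for the lower bound. This gives $|\tilde E_\varepsilon-E_\varepsilon|\le\eta\varepsilon(N+k)$. Thus $\limsup E_\varepsilon-\liminf E_\varepsilon\le2\eta T$, and $\eta$ is arbitrary. ∎

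## VI. Conclusions and Discussion

Theorem 5 gives matching large deviations bounds in the differential inclusion setting left open in [1]. What the opponents can observe enters only through the Hamiltonian $H_\Sigma$. Theorem 6 replaces the Markov assumption on the exogenous noise by the exact condition under which all algorithms (4) satisfy an LDP.

The action set $\mathcal M$ is finite throughout. The two escape exponents in Theorem 10 are matched under a reachability condition, which we verified for regret matching with two actions. For more actions, we obtain a positive lower exponent and an upper exponent, and we do not know whether they always agree.

## Appendix

*Proof of Proposition 7.* Part (a) is the definition of the joint spectral radius, in the maximum row sum norm.

For (b), $D_\Sigma(x)$ is the subdifferential of $H_\Sigma(x,\cdot)$ at $0$. Its support function is $\inf_{s>0}H_\Sigma(x,sp)/s$. Let $\mu_n$ be the supremum displayed in (b). Jensen's inequality and Hoeffding's lemma give
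$$s\mu_n\le H_n(x,sp)\le s\mu_n+Kns^2.$$
Exchanging the infima over $s$ and $n$ shows that the support function is $\inf_n\mu_n$. This equals $\lim_n\mu_n$, because $n\mu_n$ is subadditive by (S1).

In (c), the law of $\Phi_n$ in the frozen chain tends to $\pi_x$. For $\Sigma=\Omega$ we therefore get $\mu_n\to\max_b\sum_i\pi_x(i)\langle p,U(x,i,b)\rangle$. This is the support function of the set in (3).

For $\Sigma_1$, the strategies $\Psi_n=f(\Phi_{n-1})$ give the lower bound on $H_{\Sigma_1}$. The upper bound is the policy improvement argument of [17]. Take a maximizing $f$, with Perron root $\beta$ and right eigenvector $w>0$. For all $i$ and $b$,
$$\sum_j\rho_x(i,j)e^{\langle p,U(x,j,b)\rangle}w(j)\le\beta w(i),$$
since otherwise replacing $f(i)$ by $b$ would increase the root. Hence
$$\beta^{-n}w(\Phi_n)\exp\sum_{l=1}^n\langle p,U(x,\Phi_l,\Psi_l)\rangle$$
is a supermartingale for every $\sigma\in\Sigma_1$. This gives $H_{\Sigma_1}\le\log\beta$. ∎

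*Proof of Theorem 10.* We adapt the exit time argument of [4]. The linear form of the recursion takes the place of local controllability.

*Step 1: moving the starting point.* Let $K_2$ be a Lipschitz constant on $\mathcal C$ of the maps $x\mapsto\log\rho_{x,b}(i,j)$, $(i,j)\in\mathcal E$. By the definition of $h_n$, the function $H_\Sigma(x,p)+\langle p,x\rangle$ is $K_2$-Lipschitz in $x\in\mathcal C$ for every $p$. It is also at most $\max_{w\in\mathcal C}\langle p,w\rangle$ for every $x$.

Consequently, paths of finite rate satisfy $\dot\varphi+\varphi\in\mathcal C$, and they remain in $\mathcal C$ if they start there. Moreover, for $x,y\in\mathcal C$,
$$L_\Sigma(y,w-y)\le L_\Sigma(x,w-x)+K_2|x-y|.$$
If such a path $\varphi$ starts at $x$, then $\varphi^y(t)=\varphi(t)+e^{-t}(y-x)$ starts at $y$ and has the same value of $\dot\varphi+\varphi$. Therefore
$$I^t(\varphi^y)\le I^t(\varphi)+K_2|x-y|,\qquad V(y,r-|x-y|)\le V(x,r)+K_2|x-y|.\tag{12}$$

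By (12) and Theorem 5, the sets $\{\varphi:\varphi(0)\in\mathcal C,\ I^t(\varphi)\le c\}$ are compact. Solutions of the inclusion exist from every point, because a rate function attains its minimum $0$. The sets $\mathcal R_t=\bigcup_{y\in\mathcal C}\mathcal R_t(y)$ are thus nonempty and compact, and they decrease to $\mathcal A$.

Applying Theorem 5 along convergent sequences of starting points gives, for closed $\Gamma$,
$$\limsup_{\varepsilon\to0}\varepsilon\log\sup_{X_0\in\mathcal C,\,\Phi_0,\,\sigma}\mathbb P^\sigma(X^\varepsilon\in\Gamma)\le-\inf\{I^t(\varphi):\varphi\in\Gamma,\ \varphi(0)\in\mathcal C\}.\tag{13}$$

*Step 2: positivity.* Let $\mathcal A_\delta$ be the open $\delta$-neighborhood of $\mathcal A$, and choose $t_0>0$ with $\mathcal R_{t_0}\subset\mathcal A_\delta$. By compactness, all paths of duration $t_0$ that start in $\mathcal C$ and end outside $\mathcal A_\delta$ cost at least some $c_\delta>0$.

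A path starting in $\mathcal A$ can be extended backward by time $t_0$ at no cost. Considering its last segment of duration $t_0$ gives $\underline V(r')\ge c_\delta$ whenever $r'>\max_{\mathcal A}W+\delta$. Hence $\underline V(r-)>0$.

*Step 3: the lower bound.* Fix $0<c<\underline V(r-)$. Choose $\delta$ with $\underline V(r-2\delta)-K_2\delta>c$. Then choose an integer $n_1$ with $n_1c_\delta>c$, and put $t_1=n_1t_0$.

Consider a path on $[0,t_1]$ from $\mathcal C$ to $\{W\ge r-\delta\}$. If it avoids $\mathcal A_\delta$, it costs at least $n_1c_\delta$. Otherwise it costs at least $\underline V(r-2\delta)-K_2\delta$, by (12). Condition at time $n-\lceil t_1/\varepsilon\rceil$ and use (S1) and (13). For small $\varepsilon$ we obtain
$$\sup_\sigma\mathbb P^\sigma(W(X_n)\ge r)\le e^{-c/\varepsilon}\qquad\text{for all }n\ge\lceil t_1/\varepsilon\rceil.$$

No solution from $x_0$ reaches $\{W\ge r\}$, so Theorem 5 gives $\sup_\sigma\mathbb P^\sigma(\tau_r\le t_1/\varepsilon)\to0$. A union bound now yields $\sup_\sigma\mathbb P^\sigma(\tau_r\le e^{c/\varepsilon}/4)\le1/2$ for small $\varepsilon$. This proves the lower bound.

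*Step 4: the upper bound.* Assume $\overline V(r+)<\infty$, take $\delta$ small, and put $c=\overline V(r+3\delta)+\delta$. Fix a finite $\delta$-net of $\mathcal C$. From each net point, some path of cost less than $c$ reaches $\{W\ge r+3\delta\}$. Let $t_2>0$ bound the durations of these paths.

By Theorem 5(b), for small $\varepsilon$ and each pair of a net point and an initial action, some strategy reaches $\{W\ge r+\delta\}$ within $\lceil t_2/\varepsilon\rceil$ steps with probability at least $e^{-c/\varepsilon}$. This gives a list of $n_2$ strategies, with $n_2$ independent of $\varepsilon$.

Now move the starting point by at most $\delta$, keeping the strategy and the sequence $(\Phi_n)$ fixed. The $n$th iterate moves by at most $(1-\varepsilon)^n\delta$. The probability of the sequence therefore changes by a factor of at most $e^{K_2\delta/\varepsilon}$.

Restart every $\lceil t_2/\varepsilon\rceil$ steps with a strategy drawn uniformly from the list. Whatever the past, each trial reaches $\{W\ge r\}$ with probability at least $n_2^{-1}e^{-(c+K_2\delta)/\varepsilon}$. By (S2), this procedure is a mixture of members of $\Sigma$. Hence
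$$\inf_{\sigma\in\Sigma}\mathbb E^\sigma\tau_r\le n_2\lceil t_2/\varepsilon\rceil e^{(c+K_2\delta)/\varepsilon}.$$
Take $\varepsilon\log$ of both sides, and let $\varepsilon\to0$ and then $\delta\to0$.

Finally, under the reachability condition, any $y\in\mathcal C$ can be steered at no cost to within $\delta$ of any point of $\mathcal A$. By (12),
$$\underline V(r')\le\overline V(r')\le\underline V(r'+\delta)+K_2\delta$$
for all $r'$ and $\delta>0$. Thus $\overline V(r+)=\underline V(r+)$. ∎

*Proof of Corollary 11.* We use a potential of the kind familiar from [3], [18]. Put $w(s)=\int_0^sq(s')\,ds'$ and $\Pi(x)=\sum_{i\ne j}w(x^{ij})$. The function $\chi(s)=sq(s)-w(s)$ is nonnegative, nondecreasing and Lipschitz.

By Proposition 7(c), the inclusion is (3). Along a solution, for a.e. $t$,
$$\dot x^{ij}=\pi_x(i)(g_j-g_i)-x^{ij},$$
where $g_j=\int g(j,b)\,\nu(db)$ for some $\nu$ depending on $t$. Stationarity of $\pi_x$ gives $\sum_{i\ne j}\pi_x(i)q(x^{ij})(g_j-g_i)=0$. Hence
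$$\dot\Pi=-\Pi-\sum_{i\ne j}\chi(x^{ij}).\tag{14}$$
So $\mathcal A$ and all solutions started at $0$ lie in $\{\Pi\le0\}$. On $\mathcal C$ we have
$$\Pi\ge\frac{(1-\kappa)(W^+)^2}{2\xi}-\kappa(m-1)\bar g.$$
Theorem 10 therefore applies to the stated values of $r$.

Now let $m=2$. Put $y=x^{12}-x^{21}$ and $e(t)=g_2-g_1$. Then $\dot y=e-y$, which also shows that $e$ is measurable. Since $\kappa/2\le q\le1/2$, the map $x\mapsto(y,\Pi)$ is a bi-Lipschitz bijection of $\mathbb R^2$. At fixed $y$, both coordinates of $x$ increase with $\Pi$. The sum in (14) is thus Lipschitz in $(y,\Pi)$ and nondecreasing in $\Pi$.

Take two solutions in $\mathcal C$ driven by the same $e(\cdot)$. Then $|y-y'|\le K\exp(-t)$ and, almost everywhere,
$$\frac d{dt}|\Pi-\Pi'|\le-|\Pi-\Pi'|+K\exp(-t).$$
Their distance is therefore at most $K(1+t)\exp(-t)$. Each point of $\mathcal A$ is the endpoint of solutions of arbitrarily long duration. Using their inputs $e(\cdot)$ from any other starting point proves the reachability condition. The limit follows at every continuity point of the monotone function $\underline V$.

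It remains to compute $H_\Omega$. Write $A_{x,p,b}=D_b\rho_x$ with $D_b$ positive diagonal. The kernel $\rho_x$ is self-adjoint on $L^2(\pi_x)$, with eigenvalues $1$ and $1-q(x^{12})-q(x^{21})\ge0$. So $\tilde A_b=\rho_x^{1/2}D_b\rho_x^{1/2}$ is self-adjoint, with norm $\operatorname{spr}A_{x,p,b}$. Since
$$A_{x,p,b_1}\cdots A_{x,p,b_n}=D_{b_1}\rho_x^{1/2}\tilde A_{b_2}\cdots\tilde A_{b_n}\rho_x^{1/2},$$
the joint spectral radius is at most $\max_b\operatorname{spr}A_{x,p,b}$. A constant sequence attains this value. ∎
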